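\documentclass[manuscript]{acmart}

\theoremstyle{acmdefinition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand*{\QEDA}{\hfill\ensuremath{\square}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\setcopyright{none}
\begin{document}

\title[On Competitive Two-Sided Pricing of Congested Networks]{On Competitive Two-Sided Pricing of Congested Networks: The Price of Anarchy Is $e^2$ under Monotone Hazard Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Internet Access Providers (APs) that charge both end-users and content providers often do so in competition with one another and over congested networks. We determine how much social welfare such a market can lose. We extend the two-sided congestion model of Wang, Ma and Xu to any number of APs with fixed capacities, general congestion technologies and per-unit prices of either sign, where each user subscribes to one AP. We prove that 1) if the demands of both sides have monotone hazard rates, every coarse correlated equilibrium attains at least $1/e^2$ of the optimal welfare, 2) this constant cannot be improved for any number of APs, even identical ones, and 3) for each content-side demand with a monotone hazard rate, the exact worst-case ratio is $eK$, where $K\le e$ is an explicit index of that demand. The upper bound $eK$ needs the hazard-rate condition only on the user side. In contrast, a rule that forbids charging content providers admits no welfare guarantee. The main step is a sharp inequality for an AP whose rivals become less congested as it wins their users.
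\end{abstract}

\maketitle

\section{Introduction}

Internet Access Providers (APs) can recover their costs from two groups: the end-users who subscribe to them and the Content Providers (CPs) whose traffic they deliver. Whether they should be free to charge the second group is a central issue in the debate on net neutrality. One side argues that competition among APs will discipline their prices. The other replies that each AP remains the only route to its own subscribers, however many rivals it has. Congestion complicates both arguments, because every price changes the load of a network and hence the quality that it offers.

Wang, Ma and Xu \cite{WMX} built a model in which two-sided prices and congestion determine each other. For a single AP, they derived the first-order conditions of profit- and welfare-optimal pricing, and they asked how regulators should protect social welfare. Such conditions show how the two objectives differ locally. They do not show 1) how much welfare an unregulated market can lose, or 2) whether more APs reduce that loss. These two quantities bound what regulation can achieve and indicate whether competition can replace it.

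The questions are hard for two reasons. First, APs that post prices need not have a pure equilibrium, so we cannot rely on first-order conditions. Second, congestion protects an AP's rivals. When an AP attracts their users, their networks speed up and become harder to compete with. A rival that is nearly worthless to users at the observed prices may therefore defeat a deviation.

In this paper, we answer both questions in the worst case. We take capacities as fixed, let each user subscribe to one AP, and assume that the user demand has a monotone hazard rate. Our contributions are the following.

\begin{itemize}
\item We prove an entry inequality (Theorem \ref{thm:entry}). For any interval of users, an AP has one price that works against all rivals: its profit, plus the utility that these users had without it, is at least $1/e$ of the surplus that it could create on the interval.

\item We show that every coarse correlated equilibrium attains at least $1/(eK)$ of the optimal welfare, where $K$ depends only on the CP demand (Theorem \ref{thm:main}). If that demand also has a monotone hazard rate, the fraction is at least $1/e^2$. The bound extends to learning APs and to independent private capacities and costs (Corollary \ref{cor:robust}).

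\item We show that $eK$ is the exact worst-case ratio for every CP demand with a monotone hazard rate (Theorem \ref{thm:tight-n}). Moreover, for every $N$ there are markets with $N$ identical APs in which all equilibria approach the ratio $e^2$ (Theorem \ref{thm:tight-N}). Thus the worst case does not depend on the number of APs.

\item We show that forbidding CP-side charges can eliminate all welfare, for any number of APs (Proposition \ref{prop:neutral}).
\end{itemize}

\section{Related Work}

The model of \cite{WMX} adds congestion to the platform of Rochet and Tirole \cite{RT}. When users join one platform and CPs may join all, the market is a competitive bottleneck in the sense of Armstrong \cite{Armstrong}. Musacchio et al.\ \cite{MSW}, Economides and T{\aa}g \cite{ET} and Njoroge et al.\ \cite{NOSW} compared neutral and non-neutral regimes with several APs under parametric demands. Ma \cite{Ma} studied usage-based competition among congested providers on the user side alone. We instead bound the loss over all demands with monotone hazard rates and all congestion technologies.

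Efficiency bounds for price competition under congestion have concerned one-sided markets. Acemoglu and Ozdaglar \cite{AO} obtained the tight fractions $5/6$ and $2\sqrt2-2$ for pure equilibria with identical users. Hayrapetyan et al.\ \cite{HTW} and Ozdaglar \cite{Oz} treated concave demand, again for pure equilibria and users who share one cost of delay. Chawla and Roughgarden \cite{CR} and Anshelevich and Sekar \cite{AS} related efficiency to the number of monopolies in a network. Harks and Schedel \cite{HS} showed that the loss can be unbounded when capacities are also strategic. In our model, congestion matters more to users of higher value, each AP sets two prices, and equilibria may be mixed.

Without congestion or rivals, it is well known that a seller facing a monotone hazard rate can earn $1/e$ of the total surplus; see, e.g., \cite{DRY}. Fei \cite{Fei} proved the tight welfare fraction $1/(e-1)$ for seller pricing in bilateral trade, and Liu et al.\ \cite{LMX} recently proved the same fraction for a monopolistic platform that screens two sides by quality. To our knowledge, no constant guarantee was known for competing congested two-sided platforms.

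Our passage from one deviation per AP to all equilibria is the smoothness argument of Roughgarden \cite{Rough} and Syrgkanis and Tardos \cite{ST}, and the extension to private information follows \cite{RoughB}. Our deviation equates the margin with the users' mean residual value. This fixed point appears in monopoly pricing under uncertainty \cite{LMK}, and for identical users it reduces to the half-value deviation of auction theory \cite{LP}. The new ingredient is the exact treatment of the rivals' response through congestion.

\section{Macroscopic Market Model}

We consider $N$ APs that connect a common population of users to a common population of CPs. Each AP operates a network of the kind described in \cite{WMX}.

\subsection{Basic Terms and Definitions}

Each user has a value $v\ge0$ per unit of traffic. The values follow a finite measure $F$ with a density, and the \emph{user demand} is $m(p)\triangleq F((p,\infty))$. CPs also have nonnegative per-unit values. The \emph{CP demand} $n(q)$ is the throughput that a user desires from the CPs whose values exceed $q$. It is the tail of a finite measure with a density and a finite mean. Where $n(q)>0$, we denote the average value of these CPs by
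\[
\bar v(q)\triangleq q+\frac1{n(q)}\int_q^\infty n(w)\,dw .
\]
A demand has a \emph{monotone hazard rate} (MHR) if it is log-concave, i.e., its hazard rate is nondecreasing.

\begin{assumption}\label{ass:mhr}
The user demand $m$ has a monotone hazard rate.
\end{assumption}

The same condition is used in \cite{WMX}, on both sides. On the CP side we need only the following index.

\begin{definition}[Attrition Ratio]\label{def:K}
The attrition ratio of the CP demand is
\[
K(n)\triangleq\sup_{q:\,n(q)>0}\frac{n(q)}{n(\bar v(q))}.
\]
\end{definition}

The ratio measures how much content is lost when the CP-side price is raised to the average value of the active CPs. It equals $2$ for linear demand, $e$ for exponential demand, and $(\alpha/(\alpha-1))^\alpha$ for the heavy-tailed demand $\min\{1,q^{-\alpha}\}$ with $\alpha>1$. Every MHR demand has $K(n)\le e$ \cite{BP}. Indeed, an MHR value conditioned to exceed $q$ is a concave increasing function of a unit exponential variable, so by Jensen's inequality it exceeds its mean with probability at least $1/e$.

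\subsection{Baseline Physical Model}

AP $i$ has a capacity $\mu_i$, a congestion function $\Phi_i$ and a gain function $\rho_i$. If its users desire a total throughput $x$, which we call the \emph{offered load}, its congestion solves $\varphi=\Phi_i(x\rho_i(\varphi),\mu_i)$ and it carries the throughput $x\rho_i(\varphi)$. We denote the resulting gain by $G_i(x)\triangleq\rho_i(\varphi)$.

\begin{assumption}\label{ass:gain}
Each $G_i$ is positive, continuous and strictly decreasing on $[0,\infty)$, and $xG_i(x)$ is nondecreasing.
\end{assumption}

Assumption \ref{ass:gain} says that a larger offered load slows each user but does not reduce the total throughput. It holds for all congestion and gain functions admitted in \cite{WMX}, including capacity sharing and M/M/1 delay, since there both the equilibrium congestion and the throughput increase with the offered load. No convexity is required.

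\subsection{Two-Sided Competition Model}

AP $i$ has a per-unit cost $c_i\ge0$ and posts per-unit prices $(p_i,q_i)\in\R^2$ to users and CPs. A CP serves the subscribers of AP $i$ if its value exceeds $q_i$. If a mass $m_i$ of users subscribes, which we call the \emph{load}, each receives the throughput
\[
l_i\triangleq n(q_i)\,G_i\big(m_in(q_i)\big).
\]
An AP with $n(q_i)=0$ is treated as absent. In a \emph{user equilibrium}, almost every user takes an option that attains
\[
u(v)\triangleq\max\Big\{0,\ \max_i\,(v-p_i)l_i\Big\},
\]
where $0$ is the utility of not subscribing, and the loads are those generated by these choices. Assumptions \ref{ass:mhr} and \ref{ass:gain} hold throughout.

\begin{proposition}[User Equilibrium]\label{prop:user}
Under any prices, a user equilibrium exists and its loads are unique. The APs with positive load can be taken to serve consecutive intervals of values, in increasing order of $p_i$. If further APs join the market, the load of each existing AP weakly falls and $u$ weakly rises.
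\end{proposition}

The profit of AP $i$ is $U_i\triangleq(p_i+q_i-c_i)m_il_i$ and the users' welfare is $W_m\triangleq\int u\,dF$. Adding the CPs' welfare gives the social welfare
\[
W\triangleq\sum_iU_i+W_m+\sum_i\big(\bar v(q_i)-q_i\big)m_il_i .
\]
We compare it with a planner who is bound neither by the users' choices nor by a budget. A \emph{plan} gives each AP a set $A_i$ of users, the sets being disjoint, and a CP threshold $q_i$ with $n(q_i)>0$. The \emph{optimal welfare} is
\begin{equation}\label{eq:opt}
W^\circ\triangleq\sup_{\text{plans}}\ \sum_i l_i\int_{A_i}\big(v+\bar v(q_i)-c_i\big)\,dF,
\end{equation}
where $l_i$ is evaluated at the load $F(A_i)$. This is at least the welfare of every price profile, including the zero-profit optimum of \cite{WMX}.

\begin{definition}[Market Equilibrium]
A distribution over price profiles is a coarse correlated equilibrium (CCE) if no AP can raise its expected profit by always posting some fixed pair of prices.
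\end{definition}

Every pure or mixed Nash equilibrium is a CCE. The \emph{price of anarchy} of a class of markets is the supremum of $W^\circ/\E[W]$ over these markets and their CCEs.

\begin{proposition}\label{prop:exist}
Profits are continuous in prices. If the values of users and CPs are bounded, a mixed Nash equilibrium exists.
\end{proposition}

\section{Efficiency of Competitive Pricing}

In this section, we first study one AP that enters a given market. We then apply the result to all APs at once.

\subsection{Impact of an AP's Entry}

Suppose that an AP aims at an interval $A$ of users, and that its cost net of CP-side revenue is $c$ per unit. We let it choose the price at which its margin equals the average per-unit surplus left to these users.

\begin{theorem}[Entry Inequality]\label{thm:entry}
Let $A$ be an interval and let $c\in\R$ satisfy $B\triangleq\int_A(v-c)^+dF>0$. There is a unique $p$ with $M_A\triangleq F(A\cap(p,\infty))>0$ and
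\begin{equation}\label{eq:price}
p-c=\frac1{M_A}\int_A(v-p)^+dF ,
\end{equation}
and it satisfies $(p-c)M_A\ge B/e$. Suppose that an AP with user-side price $p$ joins any set of rivals, with any prices and technologies, and obtains the load $z$ and the per-user throughput $l>0$. If $u^-$ is the users' utility without this AP, then
\begin{equation}\label{eq:entry}
(p-c)\,z\,l+\int_Au^-\,dF\ \ge\ \frac{lB}{e}.
\end{equation}
\end{theorem}

Theorem \ref{thm:entry} states that either the entrant earns a large profit or its target users were already well served. The price does not depend on the rivals, and only the utility inside $A$ is counted. The constant $1/e$ is attained by exponential demand without rivals, so it is no worse than the classical constant for an uncongested monopolist.

The difficulty is that $u^-$ is measured \emph{before} entry, whereas the entrant must beat the higher utility that its rivals offer \emph{after} they lose users. The proof, in Appendix \ref{app:entry}, separates the rivals into those with higher and lower prices than the entrant. For the former, the movement of the boundaries between their users determines how much they speed up, and this bounds $u^-$ from below. For the latter, we follow each unit of throughput from the market after entry back to the market before it. Both estimates have an error, and both errors vanish for exponential demand. We show that their sum never exceeds the slack in $(p-c)M_A\ge B/e$.

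\subsection{Guarantee on Social Welfare}

\begin{theorem}[Welfare Guarantee]\label{thm:main}
Under Assumptions \ref{ass:mhr} and \ref{ass:gain}, for any number of APs, every CCE satisfies
\[
\E[W]\ \ge\ \E\Big[\sum_iU_i+W_m\Big]\ \ge\ \frac{W^\circ}{e\,K(n)} .
\]
In particular, $\E[W]\ge W^\circ/e^2$ if the CP demand also has a monotone hazard rate.
\end{theorem}

The two factors in Theorem \ref{thm:main} come from the two sides. Each AP can charge CPs the average value of those whom the planner would admit, which reduces its per-user throughput by a factor of at most $K(n)$. It can then aim at the planner's users through Theorem \ref{thm:entry}, which costs a factor $e$. Neither factor involves the capacities, the costs or the number of APs. The guarantee is $1/(2e)$ for linear CP demand and $1/(4e)$ for a Pareto tail of index two.

\begin{corollary}\label{cor:robust}
1) If the APs set prices repeatedly and each has average regret at most $\varepsilon$ against every fixed pair of prices, the average welfare is at least $W^\circ/(eK(n))-N\varepsilon$.
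2) If each AP privately learns its pair $(c_i,G_i)$, drawn independently from a finite set, every Bayes--Nash equilibrium satisfies $\E[W]\ge\E[W^\circ]/(eK(n))$.
\end{corollary}

\textbf{Summary of Implications:} With capacities fixed and MHR user demand, no control of the prices $(p_i,q_i)$ or reassignment of users can multiply equilibrium welfare by more than $eK(n)$. A regulator can evaluate this ceiling from the CP demand alone. It does not require the APs to settle on stable prices or to know each other's capacities.

\section{Tightness of the Guarantee}

We next ask whether the guarantee improves for particular CP demands or for many APs.

\subsection{Impact of CP Demand}

\begin{theorem}\label{thm:tight-n}
Fix any MHR CP demand $n$. The price of anarchy of the markets with this CP demand that satisfy Assumptions \ref{ass:mhr} and \ref{ass:gain} is exactly $eK(n)$. It is approached by a single AP with exponential user demand and capacity sharing, $\Phi(\lambda,\mu)=\lambda/\mu$.
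\end{theorem}

Theorem \ref{thm:tight-n} shows that the attrition ratio is the only feature of an MHR CP demand that matters in the worst case. In the construction, throughput falls so slowly with the offered load that the AP slightly prefers a very high margin on little traffic. Over the relevant range, the elasticity of throughput with respect to the offered load increases with congestion. This is the regime that \cite{WMX} associates with video traffic.

\subsection{Impact of the Number of APs}

A worst-case monopoly leaves open the possibility that many similar APs always do better. They do not.

\begin{theorem}\label{thm:tight-N}
For every $N\ge1$ and $\varepsilon>0$, there is a market with $N$ identical APs, capacity sharing, and bounded values with MHR demands on both sides, in which a mixed Nash equilibrium exists and every CCE satisfies $\E[W]\le(e^{-2}+\varepsilon)W^\circ$.
\end{theorem}

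The construction uses both prices. An AP can charge users more and CPs less, and thereby offer more content to users of higher value. In our market, many such divisions of the same total price are equally profitable and attract almost disjoint groups of users. Each AP can thus find a niche of its own and behave there as a monopolist. As in the model of Shaked and Sutton \cite{SS}, quality differentiation relaxes price competition. Here the CP-side price itself provides the differentiation.

\textbf{Summary of Implications:} Under MHR demands on both sides, the price of anarchy is $e^2$ for every number of APs. Counting competitors cannot by itself certify that a two-sided market is more efficient than the worst monopoly. These are worst-case statements, and particular markets may be far more efficient.

\section{Comparison with One-Sided Pricing}

Finally, we let a regulator fix the CP-side prices. The zero-price rule of net neutrality is the case $q_i=0$.

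\begin{proposition}\label{prop:neutral}
Suppose that each $q_i$ is fixed, with $n(q_i)>0$, and the APs choose only $p_i$.
1) Every CCE satisfies
\[
\E\Big[\sum_iU_i+W_m\Big]\ge\frac1e\,\sup_{A_1,\dots,A_N}\sum_il_i\int_{A_i}(v+q_i-c_i)\,dF ,
\]
where the supremum is over disjoint sets of users.
2) For every $N$, there is a market with linear demands in which $W^\circ>0$ but every CCE under the zero-price rule has $\E[W]=0$.
\end{proposition}

\textbf{Summary of Implications:} Under the zero-price rule, APs and users still obtain $1/e$ of their best joint surplus. The CPs' values, however, no longer enter the APs' decisions, and all welfare may be lost. With MHR demands on both sides, imposing the rule can therefore raise welfare by a factor of at most $e^2$, while it can lower welfare by an unbounded factor.

\section{Conclusions}

We determined the worst-case efficiency of two-sided price competition among congested networks with fixed capacities. Under MHR user demand, every coarse correlated equilibrium attains $1/(eK(n))$ of the optimal welfare. This is exact for each MHR CP demand, and over all such demands the price of anarchy is $e^2$ for every number of APs. Our analysis assumes uniform per-unit prices and users who differ only in their value of traffic. It does not cover capacity investment or paid prioritization, and we leave the corresponding bounds open.

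\appendix

\section{Proof of the Entry Inequality}\label{app:entry}

\subsection{Normalization}

Where positive, $F(A\cap(w,\infty))$ equals $\min\{m(w),m(\inf A)\}-m(\sup A)$. It is log-concave in $w$, because $t\mapsto\log(e^t-C)$ is concave and increasing for $C\ge0$. Hence the right side of (\ref{eq:price}) is continuous and nonincreasing in $p$, and it tends to zero at a finite right endpoint of the support. So (\ref{eq:price}) has a unique solution, and $p>c$.

We remove from $A$ the values below $c$. We measure values and prices by $x=(v-p)/(p-c)$, masses in units of $M_A$, and per-user throughputs in units of $l$. The entrant then offers the utility $x$. Let $\nu$ be the restriction of $F$ to $A$, and let
\[
M(x)=\nu((x,\infty)),\qquad S(x)=\int_x^\infty M(w)\,dw,\qquad \Delta=1-S(-1)/e .
\]
Then $M$ is log-concave, $M$ is constant on $(-\infty,-1]$, and $M(0)=S(0)=1$. The two remaining claims become $\Delta\ge0$ and
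\begin{equation}\label{eq:goal}
z+\int u^-\,d\nu\ge1-\Delta .
\end{equation}

Let $h=-M'(0^-)$, $g=\log M(-1)$ and $L=e^g-1=\nu((-1,0])$. The hazard rate of $M$ is at most $h$ on the left of $0$ and at least $h$ on the right. Thus $M(x)\le e^{-hx}$ for all $x$, and $S(0)=1$ gives $0\le g\le h\le1$. It follows that $S(-1)\le1+\int_0^1e^\tau d\tau=e$, i.e., $\Delta\ge0$.

For $t>0$, define $a(t)$ by $M(a(t))=e^{-t}$, and let $a(0)=a(0^+)$. The function $a$ is nonnegative, increasing and concave, and $\int_0^\infty a(t)e^{-t}dt=S(0)=1$. Every such function is a mixture
\begin{equation}\label{eq:mix}
a=\int_{[0,\infty]}a_T\,\pi(dT),\qquad a_T(t)=\frac{\min\{t,T\}}{\theta_T},\qquad\theta_T=1-e^{-T},
\end{equation}
where $a_0\equiv1$ and $a_\infty(t)=t$. The measure $\pi$ is a probability measure, since $\int_0^\infty a_T(t)e^{-t}dt=1$ for each $T$. Let $\chi=\int e^{-T}\pi(dT)$. If $h>0$, then $a(t)\le t/h$, and letting $t\to0$ gives $\int\theta_T^{-1}\pi(dT)\le1/h$. By Jensen's inequality,
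\begin{equation}\label{eq:chi}
h\le1-\chi ,
\end{equation}
which also holds when $h=0$.

\subsection{Splitting the Rivals}

We delete the rivals that have zero load after entry. This leaves the equilibrium after entry unchanged. By Proposition \ref{prop:user}, the utility $u$ that the remaining rivals provide before entry satisfies $u\le u^-$, so it suffices to prove (\ref{eq:goal}) for $u$. We may assume that
\begin{equation}\label{eq:wlog}
z<1\qquad\text{and}\qquad\int u\,d\nu<1 .
\end{equation}
Then some rival remains, since otherwise $z\ge1$. Also $z>0$, since otherwise $u(x)\ge x^+$ for almost all users and $\int u\,d\nu\ge1$.

Primes denote quantities after entry. Rival $j$ has the price $p_j$, the loads $m_j\ge m_j'>0$ and the per-user throughputs $y_j\le y_j'$. It offers the lines $\ell_j(x)=y_j(x-p_j)$ and $\ell_j'(x)=y_j'(x-p_j)$. We regard $u$ and $u'$ as convex functions on all of $\R$. With $r_j=y_j/y_j'\le1$, Assumption \ref{ass:gain} gives
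\begin{equation}\label{eq:load}
m_j'\le r_jm_j .
\end{equation}
Suppose that two neighbours $j-1$ and $j$ meet at $b_j$ before entry and at $b_j'$ after it. Evaluating $\ell_j-\ell_{j-1}=(y_j-y_{j-1})(x-b_j)$ at $b_j'$ gives
\begin{equation}\label{eq:boundary}
(r_j-r_{j-1})\,u'(b_j')=(y_j-y_{j-1})(b_j'-b_j).
\end{equation}

We call a rival \emph{low} if $p_j<0$ and \emph{high} otherwise. The entrant serves an interval $(x_1,x_2)$ between the two groups, where $x_1\ge0$; we take $x_1=0$ if there is no low rival and $x_2=\infty$ if there is no high rival. We define $b$ and $k$ as follows.
\begin{itemize}
\item If both groups are present, $b>0$ is their boundary before entry and $k=u(b)/b$.
\item If there is no low rival, $b$ is the lowest rival price and $k=0$.
\item If there is no high rival, $b=\infty$ and $k=0$.
\end{itemize}
Since all loads fall, $x_1\le b\le x_2$. So $z=z_L+z_H$, where $z_L=F((x_1,b])$ and $z_H=F((b,x_2])$. When a group is present, the corresponding term is its total loss of users.

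Let $u_L$ equal $u$ below $b$ and $kx$ above $b$. Let $u_H$ equal $kx^+$ below $b$ and $u$ above $b$. Both functions are convex, and $u=u_L+u_H-kx^+$.

\subsection{Rivals with Higher Prices}

\begin{lemma}\label{lem:high}
$\displaystyle z_H+\int u_H\,d\nu\ge M(b)+k\big(1-M(b)\big)-\tfrac4{27}\chi$.
\end{lemma}

\noindent\textbf{Proof:} The claim is trivial without high rivals. Otherwise, number them $1,2,\dots$ by price. Let their intervals start at $b_1=b,b_2,\dots$ before entry and at $b_1'=x_2,b_2',\dots$ after it, so that $b_j'\ge b_j$. Equation (\ref{eq:boundary}) also holds for $j=1$ if we set $\ell_0(x)=kx$, $\ell_0'(x)=x$ and $y_0=r_0=k$. Since $u'(b_j')\ge b_j'>0$, it shows that $k=r_0\le r_1\le\dots\le1$, and that
\begin{equation}\label{eq:jump}
y_j-y_{j-1}\ge(r_j-r_{j-1})\frac{b_j'}{b_j'-b_j}\qquad\text{whenever }r_j>r_{j-1}.
\end{equation}
Moreover, $\int u_H\,d\nu=k+\sum_j(y_j-y_{j-1})S(b_j)$.

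If $z_H\ge(1-k)M(b)$, the claim follows at once. Otherwise, for $r^*\in[k,1]$, let $\hat r=\min\{r_j,r^*\}$ on the interval of rival $j$ before entry. By (\ref{eq:load}), $\int_{x>b}(1-\hat r)\,d\nu$ is at most $z_H$ when $r^*=1$, and it exceeds $z_H$ when $r^*=k$. We choose $r^*$ so that it equals $z_H$. With $d_j=\min\{r_j,r^*\}-\min\{r_{j-1},r^*\}$, we have $\sum_jd_j\le1$ and
\begin{equation}\label{eq:zH}
z_H=(1-k)M(b)-\sum_jd_jM(b_j).
\end{equation}

Fix $j$ with $d_j>0$. Then $r_i<r^*$ for all $i<j$, and (\ref{eq:load}) gives
\[
z_H=\sum_{1\le i<j}(m_i-m_i')+F((b_j,b_j'])\ge\int_b^{b_j}(1-\hat r)\,d\nu+M(b_j)-M(b_j').
\]
Therefore
\[
M(b_j')\ge\int_{x>b_j}\hat r\,d\nu\ge D_j\triangleq\sum_id_i\min\{M(b_i),M(b_j)\}.
\]
By log-concavity, $S(b_j)\ge(b_j'-b_j)\sqrt{M(b_j)M(b_j')}$. Combining these bounds with (\ref{eq:jump}) and (\ref{eq:zH}) yields
\begin{equation}\label{eq:sum}
z_H+\int u_H\,d\nu-M(b)-k\big(1-M(b)\big)\ge\sum_jd_j\Big[S(b_j)-M(b_j)+b_j\sqrt{M(b_j)D_j}\Big].
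\end{equation}

Terms with $M(b_j)=0$ vanish. For the others, write $M(b_j)=e^{-t_j}$ and $D(t)=\sum_id_ie^{-\max\{t,t_i\}}$, so that $D_j=D(t_j)$. If $t_j=0$, the bracket equals $-b_j(1-\sqrt{D_j})$, and replacing $b_j$ by $a(0)\ge b_j$ only lowers it. So each bracket is at least
\[
\int_{t_j}^\infty\big(a(t)-a(t_j)\big)e^{-t}dt-e^{-t_j}+a(t_j)\sqrt{e^{-t_j}D(t_j)} .
\]
For fixed $t_j$ and $d_j$, this is affine in $a$. By (\ref{eq:mix}), it suffices to show that the weighted sum is at least $-\frac4{27}e^{-T}$ when $a=a_T$.

For $T=\infty$, the first two terms cancel and the third is nonnegative. For $T<\infty$, the first two terms add up to $-\omega_je^{-\max\{t_j,T\}}$, where $\omega_j=(1-e^{-t_j})/\theta_T$ if $t_j<T$ and $\omega_j=1$ otherwise. In both cases $\omega_j\le\min\{1,a_T(t_j)\}$. Let $\varrho=e^TD(T)\le1$. Since $D(t)$ is nonincreasing and $e^tD(t)$ is nondecreasing,
\[
\sqrt{e^{-t}D(t)}\ge\sqrt\varrho\,e^{-\max\{t,T\}}\qquad\text{for all }t\ge0.
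\]
Hence the weighted sum is at least
\[
-(1-\sqrt\varrho)\sum_jd_j\omega_je^{-\max\{t_j,T\}}\ge-(1-\sqrt\varrho)\,\varrho\,e^{-T}\ge-\tfrac4{27}e^{-T}.\tag*{\QEDA}
\]

\subsection{Rivals with Lower Prices}

For a weight $\beta\in[0,1]$, to be chosen later, we define $\kappa=(g+L)L/(1+L)$ and
\[
\Gamma(w)=\begin{cases}
1-w-\big(1-(1-\beta)w\big)M(w),&w\ge0,\\
1-w-\beta M(w)-(1-\beta)S(w)-\beta\kappa\,(-1-w)^+,&w<0.
\end{cases}
\]

\begin{lemma}\label{lem:low}
$\displaystyle z_L+\int u_L\,d\nu\ge1-M(b)+kM(b)-\sup_w\Gamma(w)$.
\end{lemma}

\noindent\textbf{Proof:} Without low rivals, $k=0$ and $z_L\ge1-M(b)$, and the claim follows from $\Gamma(0)=0$. So assume that there is a low rival. Let $\psi(x)=x$ for $x<0$ and $\psi(x)=1$ for $x\ge0$. We assign to a unit of throughput, sold at the price $w$ to a user $x$, the weight
\[
V(x,w)=\beta+(1-\beta)\big(\psi(x)-w\big).
\]
It is nondecreasing in $x$, affine in $w$, and nonnegative for $w\le\min\{x,0\}$.

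\emph{Step 1: the market before entry.} Write $u_L(x)=y(x)(x-p(x))$, where $y$ is the slope of $u_L$ and $p(x)\le0$ is the price of the current line. Since $y$ is nondecreasing and $\int_{x\ge0}(x-1)\,d\nu=0$, we have $\int_{x\ge0}y(x)(x-1)\,d\nu\ge0$. That is,
\begin{equation}\label{eq:C}
\int u_L\,d\nu\ge\int y(x)\big(\psi(x)-p(x)\big)\,d\nu .
\end{equation}

Next, the function $S(w)-M(w)+(1-h)w$ vanishes at $0$ and has the derivative $1-h-M(w)-M'(w)$. By the bounds on the hazard rate, this derivative is nonnegative for $w>0$ and nonpositive for $w<0$. For $w<-1$ it equals $-(h+L)$. Hence
\[
S(w)\ge M(w)-(1-h)w+(h+L)(-1-w)^+\qquad\text{for all }w.
\]
Write $u_L(x)=\sum_i\alpha_i(x-w_i)^+$ with $\alpha_i\ge0$. The last line of $u_L$ has a nonpositive price, so $\sum_i\alpha_iw_i\le0$. Summing the previous inequality over the $w_i$ gives
\begin{equation}\label{eq:T}
\int u_L\,d\nu\ge\int y\,d\nu+(h+L)\,u(-1).
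\end{equation}
We add (\ref{eq:C}) and (\ref{eq:T}) with the weights $1-\beta$ and $\beta$. Since $yV=k$ above $b$, and $h\ge g$,
\begin{equation}\label{eq:before}
\int u_L\,d\nu\ge\int_{x<b}y(x)V(x,p(x))\,d\nu+kM(b)+\beta(g+L)\,u(-1).
\end{equation}

\emph{Step 2: comparison with the market after entry.} Let $\sigma$ map the interval of each low rival after entry onto its interval before entry, increasingly and linearly in user mass. Both partitions start at the same user and all loads fall. So $\sigma$ moves every user upward, by a mass of at most $z_L$. On rival $j$, it stretches mass by the factor $m_j/m_j'\ge y_j'/y_j$.

Let $Z$ be the set of users in $A$ who are served by low rivals after entry. By the monotonicity of $V$,
\[
\int_Zy'V\,dF\le\int_{\sigma(Z)}yV\,dF ,
\]
where $V$ is evaluated at the price of the serving rival. The set $\sigma(Z)\setminus A$ lies above $A$ and has mass at most $z_L-\nu((x_1,b])$. Indeed, if $x_1\le\sup A$, it is contained in $(x_1,b]\setminus A$. Otherwise $\nu((x_1,b])=0$, and the bound on the displacement applies. On this set $x>0$, so Jensen's inequality and (\ref{eq:wlog}) give
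\[
y_jV\le y_j(1-p_j)\le u(1)\le\int_{x\ge0}u\,d\nu<1 .
\]
It follows that
\begin{equation}\label{eq:transfer}
z_L+\int_{x<b}yV\,d\nu\ge\int_{x<x_1}y'V\,d\nu+M(x_1)-M(b).
\end{equation}

We also claim that
\begin{equation}\label{eq:flat}
u(-1)\ge\frac{L}{1+L}\,u'(-1).
\end{equation}
Suppose that $u'(-1)>0$, and let $j$ be the first low rival with $\ell_j'(-1)=u'(-1)$. After entry, the low rivals $i\ge j$ serve all users in $(-1,x_1)$, so their total load $\bar m$ is at least $L$. Among low rivals $b_i'\le b_i$, so (\ref{eq:boundary}) gives $r_i\le r_j$ for $i\ge j$. By (\ref{eq:load}), $\bar m\le r_j(\bar m+z_L)\le r_j(\bar m+1)$. Thus $r_j\ge L/(1+L)$, and (\ref{eq:flat}) follows from $u(-1)\ge r_j\ell_j'(-1)$.

\emph{Step 3: the market after entry.} The convex function that equals $u'$ below $x_1$ and $x$ above $x_1$ can be written as $\E(x-X)^+$, for a finitely supported random variable $X$ with mean zero. Since $V$ is affine in the price and equals $1$ on the entrant's line,
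\[
\int_{x<x_1}y'V\,d\nu+M(x_1)+\beta\kappa\,u'(-1)=\E\Big[\int_{x>X}V(x,X)\,d\nu+\beta\kappa(-1-X)^+\Big].
\]
The expression in brackets equals $1-X-\Gamma(X)$. So the right side is at least $1-\sup\Gamma$. Together with (\ref{eq:before}), (\ref{eq:transfer}) and (\ref{eq:flat}), this proves the lemma. \QEDA

\subsection{Bounding the Total Error}

We set $\beta=g$ if $g\ge0.4$, and $\beta=0.95g$ otherwise.

\begin{lemma}\label{lem:error}
$\Gamma(w)+\frac4{27}\chi\le\Delta$ for every $w\in\R$.
\end{lemma}

\noindent\textbf{Proof:} Let $\Delta_g=1-(2-g)e^{g-1}$ and $J_g=1-(1-g)e^g$. Both are nonnegative. We begin with two estimates. The first is
\begin{equation}\label{eq:R}
R(\beta)\triangleq\frac{(1-\beta)^2}{4-2\beta}\le\Delta_g .
\end{equation}
If $\beta=g$, put $d=1-g$. By Jensen's inequality and $e^{2d/3}\le1+d$,
\[
\Delta_g=\int_0^dse^{-s}ds\ge\frac{d^2}2e^{-2d/3}\ge\frac{d^2}{2+2d}=R(\beta).
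\]
On $[0,0.4]$, both $R(0.95g)$ and $\Delta_g$ are convex in $g$. The former has the end values $0.25$ and $R(0.38)<0.119$. The tangent of the latter at $0.4$ has the end values $1-1.36e^{-0.6}>0.253$ and $1-1.6e^{-0.6}>0.121$. This proves (\ref{eq:R}).

The second estimate is
\begin{equation}\label{eq:budget}
(1-\chi)\Delta_g+\tfrac4{27}\chi\le\Delta .
\end{equation}
If $h>0$, then $M(-\tau)\le\min\{e^{h\tau},e^g\}$ gives $S(-1)\le1+e^g-J_g/h$. By (\ref{eq:chi}), $1/h\ge1+\chi$, so $\Delta\ge\Delta_g+\chi J_g/e$. This also holds if $h=0$, when $g=J_g=0$ and $S(-1)=2$. Now (\ref{eq:budget}) follows from
\[
\Delta_g+J_g/e=1+e^{-1}-(3-2g)e^{g-1}\ge1+e^{-1}-2e^{-1/2}>0.154>\tfrac4{27}.
\]
In particular, the lemma holds wherever $\Gamma(w)\le0$.

\emph{Case 1: $w\ge0$.} If $w\ge1$ or $M(w)=1$, then $\Gamma(w)\le0$. Otherwise $M(w)>0$, because $S(0)=1$, and so $w=a(t)$ for some $t>0$. With $f=1-e^{-t}$,
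\[
\Gamma(w)=f-a(t)\big(\beta+(1-\beta)f\big),
\]
which is affine in $a$. For $a=a_T$ with $T\le t$, it is nonpositive since $a_T(t)\ge1$. For $T>t$, we use $t\ge f+f^2/2$ and $\theta_T\le1$ to bound it by
\[
(1-\beta)f-\frac{(1-\beta/2)f^2}{\theta_T}\le\theta_TR(\beta).
\]
Averaging over $\pi$ gives $\Gamma(w)\le(1-\chi)R(\beta)$, and (\ref{eq:R}) and (\ref{eq:budget}) complete this case.

\emph{Case 2: $w=-\tau$ with $0<\tau\le1$.} Let $\gamma=\tau^{-1}\log M(-\tau)$, so that $\beta\le g\le\gamma\le h$. We have
\[
\Gamma(-\tau)=\beta\big(\tau+1-e^{\gamma\tau}\big)-(1-\beta)\int_0^\tau\big(M(-s)-1\big)\,ds .
\]
We may assume that this is positive. Then $\gamma>0$ and $e^{\gamma\tau}-1<\tau$, and replacing $\beta$ by $\gamma$ can only increase it. By log-concavity, $e^{\gamma s}\le M(-s)\le e^{hs}$ for $0\le s\le\tau$, and $M(-s)\le e^{\gamma s}$ for $s\ge\tau$. Hence
\[
Y\triangleq\int_0^\tau\big(M(-s)-e^{\gamma s}\big)\,ds\quad\text{satisfies}\quad0\le Y\le(h-\gamma)\int_0^\tau se^sds\le(h-\gamma)\tau^2 .
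\]
With $\xi=\gamma(1-\gamma)\le1/4$, maximizing over $\tau$ gives
\[
\Gamma(-\tau)+(1-\gamma)Y\le\frac{\gamma\tau-(1-\xi)(e^{\gamma\tau}-1)}{\gamma}\le\frac{-\log(1-\xi)-\xi}{\gamma}\le0.603\,\gamma(1-\gamma)^2 .
\]
The last step holds because $(-\log(1-\xi)-\xi)/\xi^2$ is increasing and $16(\log\frac43-\frac14)<0.603$. On the other hand, $S(-1)\le1+(e^\gamma-1)/\gamma+Y$, so
\[
\Delta+\frac Ye\ge\frac1e\sum_{i\ge2}\frac{1-\gamma^{i-1}}{i!}\ge(1-\gamma)\frac{(e-2)+(e-\frac52)\gamma}{e}\ge(1-\gamma)(0.264+0.08\gamma).
\]
Since $0.264+0.08\gamma-0.603\gamma(1-\gamma)\ge0.264-0.523^2/2.412>0.15>\frac4{27}$, we obtain
\[
\Delta-\Gamma(-\tau)\ge\tfrac4{27}(1-\gamma)-\big(e^{-1}-1+\gamma\big)Y .
\]
We check that $(e^{-1}-1+\gamma)\tau^2\le\frac4{27}$. If $\gamma\le7/9$, then $e^{-1}-2/9<0.146$ suffices. If $\gamma>7/9$, then $\tau<0.63$, because $(e^{\gamma\tau}-1)/\tau$ increases in both variables and $e^{0.49}-1>0.63$; and $0.63^2/e<0.147$. Therefore $\Delta-\Gamma(-\tau)\ge\frac4{27}(1-h)\ge\frac4{27}\chi$ by (\ref{eq:chi}).

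\emph{Case 3: $w=-\tau$ with $\tau>1$.} Here $\Gamma(-\tau)$ is affine in $\tau$, with the slope
\[
\beta(1+L-\kappa)-L=-\frac{P(L)}{1+L},\qquad P(y)\triangleq y(1+y)-\beta\big(1+(2-g)y\big).
\]
By Case 2, it suffices to show that $P(L)\ge0$. Since $\beta(2-g)\le1$, $P$ is increasing on $[0,\infty)$, so $P(L)\ge P(g+g^2/2)$. For $\beta=g\ge0.4$, the last quantity equals $g^2(\frac34g^2+g-\frac12)\ge0$. For $\beta=0.95g$, it is at least $g(g^2-0.4g+0.05)\ge0$. \QEDA\\

\noindent\textbf{Proof of Theorem \ref{thm:entry}:} We add the inequalities of Lemmas \ref{lem:high} and \ref{lem:low}. Since $\int u_L\,d\nu+\int u_H\,d\nu=\int u\,d\nu+k$, Lemma \ref{lem:error} gives
\[
z+\int u\,d\nu\ge1-\tfrac4{27}\chi-\sup_w\Gamma(w)\ge1-\Delta ,
\]
which is (\ref{eq:goal}). \QEDA

\section{Proofs of the Other Theoretical Results}

\noindent\textbf{Proof of Proposition \ref{prop:user}:} The users play a nonatomic game with finitely many actions, and their payoffs are continuous in the loads. Such a game has an equilibrium \cite{Schm}.

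Take an equilibrium for a set of APs and another, marked by primes, for a superset. Let $J$ be the set of original APs with $m_j'>m_j$. Then $l_j'<l_j$ for $j\in J$, and $l_i'\ge l_i$ for the other original APs. Almost every user of $j\in J$ in the primed equilibrium has $v>p_j$, and thus
\[
(v-p_j)l_j>(v-p_j)l_j'\ge(v-p_i)^+l_i'\ge(v-p_i)^+l_i
\]
for every original AP $i\notin J$. So she also chooses an AP in $J$ in the first equilibrium. This gives $\sum_Jm_j\ge\sum_Jm_j'$, and hence $J$ is empty. Therefore loads fall and $u$ rises. Taking the two sets equal proves uniqueness.

Among APs with positive load, $p_i<p_j$ forces $l_i<l_j$, and $p_i=p_j$ forces $l_i=l_j$. So higher values choose higher prices. The users of APs with identical lines can be arranged in intervals without changing the loads. \QEDA\\

\noindent\textbf{Proof of Proposition \ref{prop:exist}:} Take a convergent sequence of price profiles, and let $\alpha_i(v)$ be the fraction of users of value $v$ who choose AP $i$. Along a subsequence, each $\alpha_i$ converges in the weak* topology of $L^\infty(F)$, and then $m_i$ and $l_i$ converge. The equilibrium condition $\int\big(u(v)-\sum_i\alpha_i(v)(v-p_i)l_i\big)dF=0$ passes to the limit. Thus the limit is a user equilibrium of the APs with $n(q_i)>0$, and the other APs carry no traffic. By uniqueness, all throughputs and profits converge to those of the limiting profile.

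If all values are at most $v_{\max}$, any prices outside $[-v_{\max},v_{\max}]^2$ give no traffic or a negative margin, and $(v_{\max},v_{\max})$ gives zero profit. A game with compact strategy sets and continuous payoffs has a mixed equilibrium \cite{Glick}. Such an equilibrium on this square is also one on $\R^2$. \QEDA\\

\noindent\textbf{Proof of Theorem \ref{thm:main}:} Let $K=K(n)$, which we may assume finite. Fix a plan $(A_i,q_i^\circ)$, with per-user throughputs $l_i^\circ$ and terms $W_i^\circ$ in (\ref{eq:opt}). Keeping the masses fixed and giving higher values to APs with higher $l_i^\circ$, with unserved users lowest, does not reduce its welfare. So we may assume that the $A_i$ are disjoint intervals.

We construct for each AP a pair of prices whose profit $\hat U_i$ satisfies, against all prices of the others,
\begin{equation}\label{eq:smooth}
\hat U_i+\int_{A_i}u^{-i}\,dF\ge\frac{W_i^\circ}{eK},
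\end{equation}
where $u^{-i}$ is the users' utility without AP $i$. If $W_i^\circ\le0$, any prices with zero margin will do. Otherwise, let $q=\bar v(q_i^\circ)$ and $c=c_i-q$, and take $B$, $p$ and $M_A$ from Theorem \ref{thm:entry} with $A=A_i$. Then $W_i^\circ\le l_i^\circ B$.

At the prices $(p,q)$ and a load $z$, the per-user throughput is $l(z)=n(q)G_i(zn(q))$ and the profit is $(p-c)z\,l(z)$. Since $n(q_i^\circ)/K\le n(q)\le n(q_i^\circ)$, we have $l(z)\ge l_i^\circ/K$ for all $z\le F(A_i)$, and in particular for $z\le M_A$. If the realized load is at most $M_A$, then (\ref{eq:entry}) gives (\ref{eq:smooth}). If it is larger, the monotonicity of $z\,l(z)$ gives $\hat U_i\ge(p-c)M_A\,l(M_A)\ge l_i^\circ B/(eK)$, and (\ref{eq:smooth}) holds again.

By Proposition \ref{prop:user}, $u^{-i}\le u$ at every profile. Since the $A_i$ are disjoint,
\begin{equation}\label{eq:total}
\sum_i\hat U_i+W_m\ge\frac1{eK}\sum_iW_i^\circ .
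\end{equation}
In a CCE, $\E[U_i]\ge\E[\hat U_i]$. We take expectations and then the supremum over plans. Finally, the CPs' welfare is nonnegative. \QEDA\\

\noindent\textbf{Proof of Corollary \ref{cor:robust}:} Part 1) follows by averaging (\ref{eq:total}) over the rounds. For part 2), fix a nearly optimal plan for each profile $\vartheta$ of types. Let AP $i$ draw an independent copy $\vartheta'_{-i}$ of the others' types and use the prices of (\ref{eq:smooth}) for the plan of $(\vartheta_i,\vartheta'_{-i})$. This profile has the same distribution as $\vartheta$ and is independent of $u^{-i}$. So, for an independent copy $\vartheta'$ of $\vartheta$,
\[
\E[U_i]\ge\frac{\E[W_i^\circ]}{eK}-\E\int_{A_i(\vartheta')}u^{-i}\,dF\ge\frac{\E[W_i^\circ]}{eK}-\E\int_{A_i(\vartheta')}u\,dF .
\]
The sets $A_i(\vartheta')$ are disjoint, and summing over $i$ proves the claim. \QEDA\\

\noindent\textbf{A gain function for Theorems \ref{thm:tight-n} and \ref{thm:tight-N}:} Fix $T\ge2$ and $0<\delta<1/2$. Choose a continuous function $\epsilon:\R\to(0,1)$ such that
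\[
\epsilon(t)=\frac{1-\delta}{\max\{t,1\}}\ \ (t\le T),\qquad\epsilon(t)\ge\frac{1-\delta}t\ \ (T\le t\le T+1),\qquad\epsilon(t)=1-e^{-t}\ \ (t\ge T+1).
\]
Let $Q(t)=\exp\big(-\int_t^\infty(1-\epsilon(s))\,ds\big)$ and $H(t)=e^{-t}Q(t)$. Then $Q$ increases from $0$ to $1$ and $H$ decreases from $\infty$ to $0$. So $\rho(H(t))=Q(t)$ and $\rho(0)=1$ define a decreasing, continuously differentiable gain function that vanishes at infinity. Under $\Phi(\lambda,\mu)=\lambda/\mu$, the offered load $\mu e^{-t}$ has the gain $Q(t)$ and the throughput $\mu H(t)$. Thus Assumption \ref{ass:gain} holds.

Let $P(t)=tH(t)$ and $\Pi=\max P$. For $t>0$ we have $(\log P)'=1/t-\epsilon(t)$. This is positive on $(0,T]$, at most $\delta/t$ on $[1,T+1]$, and negative beyond $T+1$. Hence every maximizer $t^*$ lies in $(T,T+1]$, and
\[
\max_{t\le T}P(t)=P(T)<\Pi\le(T+1)^\delta P(1).
\]
Since $Q(-1)=e^{-2\delta}Q(1)=e^{1-2\delta}P(1)$,
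\begin{equation}\label{eq:Q}
Q(-1)\ge e\,\zeta\,\Pi,\qquad\zeta\triangleq e^{-2\delta}(T+1)^{-\delta}.
\end{equation}
For any fixed $T$, $\zeta\to1$ as $\delta\to0$.\\

\noindent\textbf{Proof of Theorem \ref{thm:tight-n}:} The upper bound is Theorem \ref{thm:main}. For the lower bound, fix $q_0$ with $n(q_0)>0$, and let $\bar q=\bar v(q_0)$ and $K_0=n(q_0)/n(\bar q)\in(1,e]$. By log-concavity, there is $s>0$ with $n(q)\le n(\bar q)e^{-(q-\bar q)/s}$ for all $q$. Take one AP with the gain function above, the cost $\bar q$ and the capacity $\mu=n(\bar q)$. Let $m(p)=\min\{1,e^{-p/s}\}$.

If the prices $(p,q)$ give the offered load $\mu e^{-t}$, then $p+q-\bar q\le st$, so the profit is at most $s\mu P(t)$. The prices $(st^*,\bar q)$ attain $s\mu\Pi$. Hence every optimal pair has $t>T$, the margin $st$, $p\ge0$ and $n(q)=\mu e^{-(q-\bar q)/s}$. Since $n$ is bounded, the last equation bounds $q$ from below, independently of $T$ and $\delta$. As $\bar v(q)-q$ is nonincreasing, the per-unit surplus of users and CPs together is at most a constant $C$ that is also independent of $T$ and $\delta$. So every equilibrium has $W\le s\mu\Pi\,(1+C/(sT))$.

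The plan that serves all users with the threshold $q_0$ has the offered load $K_0\mu\le e\mu$ and the average per-unit surplus $s$. By (\ref{eq:Q}), $W^\circ\ge sK_0\mu\,Q(-1)\ge eK_0\zeta\,s\mu\Pi$. We let $\delta\to0$, then $T\to\infty$, and take the supremum over $q_0$. \QEDA\\

\noindent\textbf{Proof of Theorem \ref{thm:tight-N}:} Let the values on both sides have the density $e^{-v}$ on $[0,2c]$. Each AP has the cost $c$, the capacity $\mu=e^{-c}$ and the gain function above. Both demands are log-concave, and an equilibrium exists by Proposition \ref{prop:exist}. We fix $N$, $T$ and $\delta$ and let $c\to\infty$. All $o(1)$ terms are uniform over CCEs.

\emph{Step 1: upper bounds for one AP.} Write the offered load of AP $i$ as $\mu e^{-t_i}$, with $t_i=\infty$ if it has no traffic. Since $m_i\le e^{-p_i}$ and $n(q_i)\le e^{-q_i}$, its margin is at most $t_i$, so $U_i\le\mu P(t_i)$. On either side, a set of mass $y$ has an average value of at most $1+\log(1/y)$. So the welfare generated by AP $i$ is at most $\mu(t_i+2)H(t_i)$. This is at most $C\mu$ for a constant $C=C(T,\delta)$, and at most $(1+2/T)\mu\Pi$ when $t_i>T$. Expected profits in a CCE are nonnegative, and therefore $\E[W_m]\le NC\mu$.

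\emph{Step 2: every AP finds a niche.} Fix $0<\xi<1/4$. Among $\lfloor c\xi\rfloor$ disjoint intervals of length $1/\xi$ in $(0,c)$, some interval $I=(p,p+1/\xi)$ has $\E\int_Iu\,dF=o(1)\mu$. Let AP $i$ deviate to the prices $p$ and $q=c+t^*-p$, and let $z\le e^{-p}$ be its load. Its offered load is at most $\mu e^{-t^*}$, so its per-user throughput is at least $l_0=n(q)Q(t^*)$. Also $l_0e^{-p}=(1-o(1))\mu H(t^*)$.

The users in $(p+\xi,p+1/\xi)$ have mass at least $(1-2\xi)e^{-p}$. Each of them who chooses a rival obtains a utility of at least $\xi l_0$ after the deviation. Let $r_j$ be the ratio of rival $j$'s per-user throughput without AP $i$ to that after the deviation, and let $m_j$ and $m_j'$ be the corresponding loads. As in (\ref{eq:load}), $m_j'\le r_jm_j$. Moreover, $\sum_j(m_j-m_j')\le z$. So the rivals with $r_j\le\xi/(1+\xi)$ keep a total load of at most $\xi z$. Each user in the above range who chooses any other rival has $u\ge u^{-i}\ge\xi^2l_0/2$. Hence
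\[
z\ge(1-3\xi)e^{-p}-\frac2{\xi^2l_0}\int_Iu\,dF .
\]
The deviation earns at least $t^*l_0z$, so $\E[U_i]\ge(1-3\xi-o(1))\mu\Pi$. Since $\xi$ is arbitrary, $\E[U_i]\ge(1-o(1))\mu\Pi$. Now $U_i\le\mu\Pi$ always, and $U_i\le\mu P(T)<\mu\Pi$ when $t_i\le T$. Thus $\Pr(t_i\le T)=o(1)$, and Step 1 gives
\[
\E[W]\le N\mu\Pi\,\big(1+2/T+o(1)\big).
\]

\emph{Step 3: the optimum.} Fix $D>0$. Give AP $i$ the users $A_i=(iD,(i+1)D)$ and the threshold $q_i=c-1-iD$. Its offered load is at most $e\mu$, and $\bar v(q_i)=q_i+1-o(1)$. So it generates the welfare at least $e\mu\,Q(-1)\big(\int_0^Dye^{-y}dy-o(1)\big)$. Since $D$ is arbitrary, (\ref{eq:Q}) gives $W^\circ\ge(1-o(1))\,e^2\zeta N\mu\Pi$. We choose $T$ large, then $\delta$ small, and then $c$ large. \QEDA\\

\noindent\textbf{Proof of Proposition \ref{prop:neutral}:} For part 1), we repeat the proof of Theorem \ref{thm:main} with $q=q_i$ and $c=c_i-q_i$. Now $l(z)\ge l_i^\circ$ for $z\le F(A_i)$, so the factor $K$ disappears.

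For part 2), let $m(p)=1-p$ and $n(q)=1-q$ on $[0,1]$, and let $c_i=1$ for all $i$. With $q_i=0$, an AP that carries traffic has $p_i<1$ and makes a loss. Every AP can secure zero profit, so in a CCE there is almost surely no traffic. The plan in which one AP serves the users in $(1/2,1)$ with the threshold $1/2$ has positive welfare. \QEDA

\end{document}
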